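# Optimal tests for comparing time-varying spectra without local stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax separation rate is determined for testing the equality of two time-varying spectra when only their difference has to be smooth. For dependent series, the usual nonparametric rate is attainable if and only if the process has a critical amount of regularity in time or in frequency. Below both critical values a new, slower rate appears. For independent Gaussian series, the usual rate needs neither kind of regularity, and a test with exact finite-sample level attains it. The optimal test for dependent series multiplies local periodogram differences over interlaced time-frequency tiles. Its Studentized version is asymptotically standard normal for non-Gaussian linear processes whose coefficients may jump at every time point.

## 1. Introduction

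Whether two signals distribute their power in the same way over time and frequency is a basic question in time series analysis. Often the signals are recorded together, so that they are dependent, and their dynamics change in ways that are hard to model.

For stationary series many tests are available, e.g. Eichler (2008), Dette et al. (2011) and Jentsch and Pauly (2015). Optimal rates are known for one spectrum (Ermakov, 1994; Butucea and Zgheib, 2016) and for two (Nadin et al., 2026). For time-varying spectra, Zhang and Tu (2017, 2018) compared local periodograms at interlaced frequencies, which lets them treat independent and dependent series alike. Van Delft and Dette (2018) gave an $L^2$ test for functional series. These time-varying tests assume local stationarity (Dahlhaus, 1997). Zhang and Tu (2017, Section 4.2) observed that their test kept its size under an abrupt change, and conjectured that their smoothness conditions can be relaxed.

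This raises two questions. How much regularity does a comparison of spectra need, and is dependence between the series really harmless? We answer both in the minimax sense. Let the process have regularity $a_1\ge0$ in time and $a_2\ge0$ in frequency, and put $a=\max(a_1,a_2)$. If the *difference* of the spectra has smoothness $s>1/2$, the smallest $L^2$ distance detectable from $T$ observations is of order
$$T^{-s/(2s+1)}\quad\text{if }4sa\ge1,\qquad\quad T^{-s(1+2a)/(2s+2+2a)}\quad\text{if }4sa<1.\tag{1.1}$$
Our results have three consequences. First, local stationarity is unnecessary, because weak decay of memory can replace it completely. Second, when both are missing, every test loses a power of $T$. Third, dependence causes this loss: for independent Gaussian series the first rate holds even at $a=0$.

The first rate in (1.1) is familiar from signal detection (Ingster and Suslina, 2003). To our knowledge, the second rate, the threshold, and the gap between independent and dependent series are new. A loosely analogous effect, where rough nuisance functions slow down inference on a smooth contrast, occurs in Kennedy et al. (2024).

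Sections 2 and 3 treat dependent and independent series, Section 4 gives examples, and Section 5 concludes. The Appendix contains the proofs. We write $A^\tau$, $A^*$, $\|A\|$ and $\|A\|_F$ for the transpose, conjugate transpose, operator norm and Frobenius norm, and $|v|$ for Euclidean length. The positive constants $C$ and $c$ depend only on the fixed parameters of the model and on the taper.

## 2. Comparing spectra of dependent time series

### 2.1. Model

We observe $\mathbf x_1,\dots,\mathbf x_T$ from
$$\mathbf x_t=(x_{1,t},x_{2,t})^\tau=\sum_{n=-\infty}^\infty\Psi_{t,n}Z_{t-n},\qquad t\in\mathbb Z.\tag{2.1}$$
The $Z_t\in\mathbb R^2$ are independent, with mean zero and identity covariance. The coefficients may depend on $T$. We abbreviate (2.1) as $\mathbf x=\Psi Z$, with $\Psi$ an operator on $\ell^2(\mathbb Z;\mathbb R^2)$.

**Condition 2.1.** For fixed $K\ge3$ and $a_1,a_2\in[0,1/2]$, we have $\|\Psi\|\le K$, $\mathbf E|Z_t|^8\le K^8$ and, for $1\le q\le T$,
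$$\frac1T\sum_{t=1}^{T-q}\sum_n\|\Psi_{t+q,n}-\Psi_{t,n}\|_F^2\le8K^2(q/T)^{2a_1},\tag{2.2}$$
$$\frac1T\sum_{t=1}^{T}\sum_{|n|\ge q}\|\Psi_{t,n}\|_F^2\le2K^2q^{-2a_2}.\tag{2.3}$$

The bound on $\|\Psi\|$ corresponds to a bounded spectral density. Given that bound, (2.2) is void when $a_1=0$, and (2.3) is void when $a_2=0$. Zhang and Tu (2017) assume
$$\sum_n\sup_{1\le t\le T}\|\Psi_{t,n}-\Psi_n(t/T)\|\le\frac CT,\qquad\sum_n\sup_{u\in[0,1]}\big\{|n|^{1/2}\|\Psi_n(u)\|+\|\Psi_n'(u)\|\big\}<\infty.\tag{2.4}$$
This gives (2.2) and (2.3) with $a_1=a_2=1/2$.

Without local stationarity, the spectrum must be defined from the covariances. Following Levin (1964), we put
$$f_{ii}(t,\omega)=\frac1{2\pi}\sum_{h\in\mathbb Z}\operatorname{Cov}(x_{i,t},x_{i,t+|h|})\,\mathrm e^{-\mathrm ih\omega},\qquad d=f_{11}-f_{22},$$
where the series converges in $L^2$. We test
$$H_0:\ d(t,\cdot)=0\quad\text{for }t=1,\dots,T.\tag{2.5}$$

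Let $\phi_0=1$ and $\phi_j(u)=\sqrt2\cos(\pi ju)$, and expand
$$d(t,\omega)=\sum_{j=0}^{T-1}\sum_{h\ge0}\theta_{jh}\,\phi_j\Big(\frac{t-1/2}T\Big)\phi_h\Big(\frac\omega\pi\Big).$$
The distance between the spectra is given by $\|d\|^2=(\pi T)^{-1}\sum_{t=1}^T\int_0^\pi d(t,\omega)^2\,\mathrm d\omega=\sum\theta_{jh}^2$.

**Condition 2.2.** For fixed $R,s_1,s_2>0$ with $s_i\ge a_i$ and $\nu:=1/s_1+1/s_2<4$,
$$\sum_{j,h}(j^{2s_1}+h^{2s_2})\theta_{jh}^2\le R^2.\tag{2.6}$$

Inequality (2.6) concerns only the difference. It does not restrict the average of the two spectra or the cross-spectrum.

### 2.2. The test statistic

Fix a $C^\infty$ taper $\psi:\mathbb R\to[0,1]$ that vanishes outside $(1/4,3/4)$ and equals one on $[1/3,2/3]$. For integers $1\le L\le M\le T/2$, put $B=\lfloor T/(2M)\rfloor$ and $N=BL$. For $k\le2B$, block $k$ consists of the times $(k-1)M<t\le kM$, and $\psi_k(t)=\psi(t/M-k+1)$. Its periodogram is
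$$\big(I_{ij}(k,\omega)\big)_{2\times2}=\mathbf y_k(\omega)\mathbf y_k(\omega)^*,\qquad\mathbf y_k(\omega)=\frac1{\sqrt{2\pi M}}\sum_t\psi_k(t)\mathbf x_t\mathrm e^{\mathrm i\omega t}.$$
For $l\le2L$, let $\Omega_l=\{\omega:\ l-3/4<2L|\omega|/\pi<l-1/4\}$ and
$$\xi_{kl}=\sqrt{ML}\int_{\Omega_l}\{I_{11}(k,\omega)-I_{22}(k,\omega)\}\,\mathrm d\omega.$$
The statistic is
$$U=\sum_{k=1}^BU_k,\qquad U_k=\sum_{l=1}^L\xi_{2k-1,2l-1}\,\xi_{2k,2l}.\tag{2.7}$$
To detect differences of size $\epsilon$, we take
$$M\asymp T\epsilon^{1/s_1},\qquad L\asymp\epsilon^{-1/s_2}.\tag{2.8}$$

Blocking and interlacing are borrowed from Zhang and Tu (2017, 2018). Products of periodograms at neighbouring frequencies appear in Dette et al. (2011) and van Delft and Dette (2018). In (2.7) the two factors are separated in *both* variables, so either short memory or slow change in time makes them nearly uncorrelated. The remaining bias is at most a constant times
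$$b_T=\min\big\{NM^{-2a_2},\ N(L/T)^{2a_1}+\iota B\big\},$$
where $\iota=0$ for Gaussian innovations and $\iota=1$ otherwise.

### 2.3. The optimal separation rate

Define
$$\epsilon_0=T^{-\frac2{4+\nu}},\qquad\epsilon_1=T^{-\frac{1+2a_1}{2+\nu+2a_1/s_2}},\qquad\epsilon_2=T^{-\frac{1+2a_2}{2+\nu+2a_2/s_1}},$$
and
$$\epsilon_*=\max\{\epsilon_0,\ \min(\epsilon_1,\epsilon_2)\}.$$

**Theorem 2.1.** Fix $\alpha\in(0,1)$, and consider the laws satisfying Conditions 2.1 and 2.2.

(a) Suppose that the innovations are Gaussian, or that $s_1\ge s_2$, or that $\epsilon_2\le\epsilon_*$. Use (2.8) with $\epsilon=\epsilon_*$. For a suitable constant $C_\alpha$, the test that rejects when $U>C_\alpha T\epsilon_*^2$ has level $\alpha$ for all large $T$. For any $C_T\to\infty$, its power tends to one uniformly over $\|d\|\ge C_T\epsilon_*$.

(b) Let $c_T\to0$. For every sequence of level $\alpha$ tests, the infimum of the power over Gaussian laws with $\|d\|\ge c_T\epsilon_*$ is at most $\alpha+o(1)$. This holds even if the level is required only when $x_1$ and $x_2$ are independent copies of a Gaussian series. With $\epsilon_0$ in place of $\epsilon_*$, the alternatives can also be taken to have independent components.

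Thus $\epsilon_*$ is the minimax separation rate for Gaussian series. It is also the rate for general innovations when $s_1\ge s_2$ or $\epsilon_2\le\epsilon_*$, and the latter always holds if $a_1=0$. We have $\epsilon_*=\epsilon_0$ if and only if
$$a_1\ge a_1^*:=\frac{\nu}{2(4+1/s_1-1/s_2)}\qquad\text{or}\qquad a_2\ge a_2^*:=\frac{\nu}{2(4+1/s_2-1/s_1)}.$$
At $a_1=a_2=0$ the rate is $T^{-1/(2+\nu)}$. This is the usual rate for *estimating* a function of smoothness $(s_1,s_2)$ (cf. Neumann and von Sachs, 1997).

The slower rate comes from an exact identity. Let $W$ and $G$ be independent Gaussian matrices of sizes $m\times m$ and $m\times2$. Given $W$, the columns of $WG$ are independent copies of one nonstationary series. Given $G$, they are two correlated white noises with unequal variances. The same data therefore have a null and an alternative description. Such double representations are classical in matrix-variate theory (cf. Dawid, 1981). The proof places one in each time-frequency tile.

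### 2.4. Sampling distribution under the null

The constant $C_\alpha$ depends on $K$. When the bias is negligible, Studentizing by $V=(\sum_kU_k^2)^{1/2}$ removes this dependence.

**Condition 2.3.** The eigenvalues of the covariance matrix of $(\mathbf x_1,\dots,\mathbf x_T)$ are at least $1/K$. Moreover, $\operatorname{Var}(Z_t^\tau AZ_t)\ge\|A\|_F^2/K$ for all symmetric $2\times2$ matrices $A$.

The second requirement is automatic for Gaussian innovations.

**Theorem 2.2.** Suppose that Conditions 2.1 and 2.3 hold with $a_2>0$. Let $B\to\infty$, $L/M\le T^{-c}$ for some $c>0$, and $b_T=o(\sqrt N)$.

(a) Under (2.5), $U/V\rightsquigarrow N(0,1)$ uniformly. The same limit holds under (2.4) when the two limiting local spectra are equal, which is the null hypothesis of Zhang and Tu (2017).

(b) Suppose also that Condition 2.2 holds, and use (2.8) with $\epsilon=\epsilon_0$. Let $z_{1-\alpha}$ be the standard normal quantile. For any $C_T\to\infty$, the power of the test $U>z_{1-\alpha}V$ tends to one uniformly over $\|d\|\ge C_T\epsilon_0$.

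For the choice in (b), the assumptions on $B$, $L/M$ and $b_T$ hold if $a_2>a_2^*$. They also hold if $a_1>a_1^*$, provided that the innovations are Gaussian or $s_1>s_2$.

## 3. Comparing spectra of independent time series

### 3.1. The test statistic

Now let $x_1$ and $x_2$ be independent Gaussian series. Their sample co-spectrum is then pure noise and can serve as a reference. Define
$$\zeta_{kl}=\xi_{kl}+2\mathrm i\sqrt{ML}\int_{\Omega_l}\Re I_{12}(k,\omega)\,\mathrm d\omega,\qquad H_{M,L}=\sum_{k=1}^{2B}\sum_{l=1}^{2L}\zeta_{kl}^2.$$
These are complex squares, so the null variances of the real and imaginary parts cancel. With $\arg$ valued in $(-\pi,\pi]$, we reject when
$$H_{M,L}\ne0\quad\text{and}\quad|\arg H_{M,L}|\le\pi\alpha.\tag{3.1}$$
The *adaptive* test applies (3.1) to the pair that maximizes $|H_{M,L}|/\sqrt N$ over powers of two with $L\le M\le T/2$. Ties are broken in a fixed order.

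Rotating a Gaussian pair to compare variances goes back to Pitman (1939). The use of a noise-only reference resembles the orthogonal samples of Subba Rao (2018).

### 3.2. Sampling distribution and power

**Theorem 3.1.** (a) Let the two observed series be independent $N(0,\Gamma_0)$ vectors, with $\Gamma_0$ arbitrary. The test (3.1) and the adaptive test have level $\alpha$ for every $T$. The size is exactly $\alpha$ if $\Gamma_0$ is nonsingular, $T\ge4$ and, for the fixed test, $M\ge2$.

(b) Consider independent Gaussian series satisfying Conditions 2.1 and 2.2, where $a_1=a_2=0$ is allowed, and let $C_T\to\infty$. Under (2.8) with $\epsilon=\epsilon_0$, the power of (3.1) tends to one uniformly over $\|d\|\ge C_T\epsilon_0$. The power of the adaptive test tends to one uniformly over $\|d\|\ge C_T\epsilon_0\log\log T$.

(c) No sequence of tests with level $\alpha<1$ for all nonsingular $\Gamma_0$ in (a) is consistent against every bivariate Gaussian white noise with unequal variances and arbitrary correlation.

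By part (b) and Theorem 2.1(b), the minimax rate for independent Gaussian series is $\epsilon_0$ for all admissible $a_1,a_2$. Part (c) shows that, once dependent alternatives are admitted, even consistency requires some restriction on the null covariance.

## 4. Examples

Table 1 evaluates the rates when $s_1=s_2=s$.

**Table 1.** The exponent $r$ of the minimax rate $T^{-r}$, with $a=\max(a_1,a_2)$.

| | Dependent, $a=0$ | Dependent, $a=1/8$ | Dependent, $a\ge1/4$ | Independent Gaussian, any $a$ |
|---|---|---|---|---|
| $s=1$ | 1/4 | 5/17 | 1/3 | 1/3 |
| $s=2$ | 1/3 | 2/5 | 2/5 | 2/5 |

*Model A (Arbitrarily many breaks).* Let $\mathbf x_t=\mathbf A_t\mathbf x_{t-1}+\mathbf B_tZ_t$, where $\|\mathbf A_t\|\le1-c$ and $\|\mathbf B_t\|+\|\mathbf B_t^{-1}\|\le C$. The coefficients are otherwise arbitrary, and the innovations are as in Conditions 2.1 and 2.3. Then $a_1=0$ and $a_2=1/2$. For $s_1,s_2>1/2$ we have $a_2>a_2^*$, so the Studentized test has asymptotic size $\alpha$ and attains the rate $\epsilon_0$.

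*Model B (No rate of memory decay).* Let $\mathbf x_t=\mathbf B(t/T)\mathbf v_t$, where $\mathbf B$ has bounded variation and $\mathbf v_t$ is any stationary Gaussian series with bounded spectral density. Then $a_1=1/2$ and $a_2=0$. For $s_1,s_2>1/2$, Theorem 2.1(a) again gives the rate $\epsilon_0$.

## 5. Conclusion

Two dependent series can be compared at the usual rate if they have either a little regularity in time or a little decay of memory, and not otherwise. Independent Gaussian series need neither. We close with three remarks.

1. *Choice of test.* The ratio $U/V$ is intended for dependent or non-Gaussian data. The test (3.1) is exact, but it is calibrated by a single angle, and we claim no optimality of constants for it. Finite-sample power has not been studied here.

2. *Remaining cases.* For non-Gaussian innovations with $s_1<s_2$ and $\epsilon_2>\epsilon_*$, the lower bound holds, but the fourth-cumulant term $B$ in $b_T$ may prevent (2.7) from attaining it. We have also restricted $a_1,a_2$ to $[0,1/2]$. This range contains both critical values when $s_1,s_2\ge1/2$.

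3. *The Anderson-Darling statistic.* Our results concern what any test can achieve. They do not determine the null law of the particular statistic of Zhang and Tu (2017) under abrupt changes.

## Appendix. Proofs

We argue along an arbitrary sequence of admissible laws, which gives the uniformity. Put $\rho=L/M$, so that $\rho T\asymp N$, and put $\mathcal E=T\|d\|^2$. Under (2.8) with $\epsilon_0\le\epsilon\to0$, we have $N\asymp\epsilon^{-\nu}$ and $\rho\le CT^{-(4-\nu)/(4+\nu)}$.

Let $S$ be the time shift. Write $\Delta(t,h)=\operatorname{Cov}(x_{1,t},x_{1,t+h})-\operatorname{Cov}(x_{2,t},x_{2,t+h})$, and let $\Delta$ be the difference of the two $T\times T$ covariance matrices. By Parseval's identity, $\mathcal E\asymp\sum_{t=1}^T\sum_{h\ge0}\Delta(t,h)^2$, and hence $\|\Delta\|_F^2\le C\mathcal E$.

### A.1. Proof of Theorem 2.1(a)

Let $D_k$ be multiplication by $\psi_k$, and let $P_l$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto the frequencies $\Omega_l$. Both act componentwise on bivariate sequences. Let $J$ change the sign of the second component, and define
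$$A_{kl}=\sqrt\rho\,D_kP_lD_k,\qquad Q_{kl}=P_lD_k\Psi,\qquad\Phi_{kl}=\sqrt\rho\,Q_{kl}^\tau JQ_{kl}.$$
For symmetric $\Phi$ of finite rank, write $\langle\Phi\rangle=Z^\tau\Phi Z-\operatorname{tr}\Phi$. Then $\xi_{kl}=\mu_{kl}+\langle\Phi_{kl}\rangle$, where $\mu_{kl}=\operatorname{tr}(A_{kl}\Delta)$. Put $\mu=(\mu_{kl})$, $\mu_k=(\mu_{2k-1,2l-1})_{l\le L}$, $\mu_k'=(\mu_{2k,2l})_{l\le L}$ and
$$\bar U_k=\sum_{l=1}^L\langle\Phi_{2k-1,2l-1}\rangle\langle\Phi_{2k,2l}\rangle.$$

We use four facts, verified in Appendix A.5. First, for all real arrays $u$,
$$\Big\|\sum u_{kl}\Phi_{kl}\Big\|_F\le C|u|,\qquad\Big\|\sum\Phi_{kl}^2\Big\|\le C\rho,\tag{A.1}$$
and the $A_{kl}$ satisfy the same bounds. Second, if two families $\{\Phi_j\}$ and $\{\Phi_j'\}$ of $n$ symmetric finite-rank operators satisfy (A.1), then
$$\operatorname{Var}\sum_j\langle\Phi_j\rangle\langle\Phi_j'\rangle\le C\Big(\sum_j\|\Phi_j\|_F^2+\rho n\Big).\tag{A.2}$$
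Moreover, $\mathbf E\langle\Phi\rangle^4\le C\|\Phi\|_F^4$ for every $\Phi$. Third, if $\rho\le T^{-c}$, then
$$\sum_k|\mathbf E\bar U_k|\le Cb_T.\tag{A.3}$$
Fourth, under (2.6) and (2.8) with $\epsilon_0\le\epsilon\to0$ and $\|d\|/\epsilon\to\infty$,
$$\sum_k\mu_k^\tau\mu_k'\ge c\mathcal E,\qquad|\mu|^2\le C\mathcal E,\qquad\max_k|\mu_k|^2=o(\mathcal E).\tag{A.4}$$

Write $U_k=\mu_k^\tau\mu_k'+R_k+\bar U_k$, where $R_k$ collects the terms linear in the $\langle\Phi_{kl}\rangle$. By (A.1)–(A.3),
$$\mathbf E\Big(\sum R_k\Big)^2+\sum\mathbf ER_k^2\le C|\mu|^2,\qquad\mathbf E\Big(\sum\bar U_k\Big)^2+\sum\mathbf E\bar U_k^2\le C(N+b_T^2).\tag{A.5}$$

Under (2.8), the orders of $\sqrt N$, $N(L/T)^{2a_1}$ and $NM^{-2a_2}$ decrease with $\epsilon$. They match $T\epsilon^2$ at $\epsilon_0$, $\epsilon_1$ and $\epsilon_2$, respectively. Also $B\le C\sqrt N$ if $s_1\ge s_2$. In each case of the theorem we therefore have $\sqrt N+b_T\le CT\epsilon_*^2$.

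Under the null, $\mu=0$, and (A.5) with Markov's inequality gives the level. If $\|d\|/\epsilon_*\to\infty$, then (A.4) and (A.5) give $U\ge c\mathcal E-o_p(\mathcal E)$, while the threshold is $o(\mathcal E)$. This proves part (a).

### A.2. Proof of Theorem 2.1(b)

**A criterion for Condition 2.1.** Let $\Gamma$ be a covariance operator such that $\Gamma-I$ is supported on $[1,T]^2$. Suppose that
$$\|\Gamma-I\|\le\eta,\qquad\|S^{-1}\Gamma S-\Gamma\|\le\frac\eta{q_1},\qquad\frac1T\sum_{s,t}(s-t)^2\|\Gamma_{st}\|_F^2\le\eta^2q_2^2,\tag{A.6}$$
where $\eta\le\min\{1/2,(q_1/T)^{a_1},q_2^{-a_2}\}$. We claim that $\Psi=\Gamma^{1/2}$, with Gaussian innovations, satisfies Condition 2.1.

The bounds on $\|\Psi\|$ and $\mathbf E|Z_t|^8$ are clear, and $\|\Psi-I\|\le\eta$. If $\Psi'$ and $\Psi$ are symmetric and at least $I/2$, the solution of $\Psi'X+X\Psi=Y$ is $\int_0^\infty\mathrm e^{-v\Psi'}Y\mathrm e^{-v\Psi}\,\mathrm dv$. It is no larger than $Y$ in either norm.

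Taking $\Psi'=S^{-1}\Psi S$ and $X=\Psi'-\Psi$ gives $\|S^{-1}\Psi S-\Psi\|\le\eta/q_1$. So the left side of (2.2) is at most $8\eta^2\min(1,q/q_1)^2\le8(q/T)^{2a_1}$.

Next take $\Psi'=\Psi$, and let $X$ be the commutator of multiplication by $t$ with $\Psi$. Then $Y$ is the corresponding commutator for $\Gamma$, so $\sum_{t,n}n^2\|\Psi_{t,n}\|_F^2\le T\eta^2q_2^2$. So the left side of (2.3) is at most $2\eta^2\min(1,q_2/q)^2\le2q^{-2a_2}$. The claim follows.

**The construction.** Choose $M$ and $L$ by (2.8), with $\epsilon$ specified below. Put $m=\lfloor M/(2L)\rfloor\asymp T/N$, so that $m\ge T^c$. For $j=(l-1)m+n$ with $l\le L$ and $1\le n\le m$, let $\omega_j=2\pi j/M$ and $p_j=\psi(n/m)$.

Let $Y_{kl}$, for $k\le2B$ and $l\le L$, be independent complex $m\times2$ matrices. Let $\mathbf z_{kj}^\tau$ be row $n$ of $Y_{kl}$, and define
$$\mathbf v_t=\sqrt{2/M}\sum_k\psi_k(t)\,\Re\sum_jp_j\mathbf z_{kj}\mathrm e^{\mathrm i\omega_jt}.$$
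If each $Y_{kl}$ is centred circular Gaussian with $2m\times2m$ covariance $\Sigma_{kl}$, then $\mathbf v$ has covariance
$$\Xi(\Sigma)=\sum_kD_k\,\Re\{F\operatorname{diag}(\Sigma_{k1},\dots,\Sigma_{kL})F^*\}D_k,\qquad F_{tj}=M^{-1/2}p_j\mathrm e^{\mathrm i\omega_jt}I_2.$$

On any $M$ consecutive times, $F$ has norm at most one. A unit time shift changes $\psi_k$ by $O(1/M)$. It also multiplies $F$ by $\operatorname{diag}(\mathrm e^{\mathrm i\omega_j})$, which for each $l$ is within $\pi/L$ of a unimodular scalar. Hence, for Hermitian $\Sigma_{kl}$,
$$\|\Xi(\Sigma)\|\le\max\|\Sigma_{kl}\|,\qquad\|S^{-1}\Xi(\Sigma)S-\Xi(\Sigma)\|\le\frac CL\max\|\Sigma_{kl}\|.\tag{A.7}$$
If the $\Sigma_{kl}$ are diagonal, $C/L$ improves to $C/M$.

For $0<\sigma\le1$, let $\mathbf x=\mathbf e+\sigma\mathbf v$, where $\mathbf e$ is an independent Gaussian series with covariance $I-\sigma^2\Xi(I)$. The two components of $\mathbf e$ are independent copies of each other. The covariance of $\mathbf x$ is $\Gamma=I+\sigma^2\Xi(\Sigma-I)$.

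**The spectral difference.** Suppose that the rows of $Y_{kl}$ are i.i.d., and that the variances of their two entries differ by $\vartheta_{kl}$. Then
$$\Delta(t,h)=\sigma^2\sum_k\psi_k(t)\psi_k(t+h)c_k(h),\qquad c_k(h)=\frac1M\sum_{l,n}\vartheta_{kl}p_j^2\cos(\omega_jh).$$
Let $\Theta_k^2=L^{-1}\sum_l\vartheta_{kl}^2$, and let $\Theta^2$ be the average of the $\Theta_k^2$. Apply Parseval's identity on $\mathbb Z_M$ to the even extension of $\vartheta_{kl}p_j^2$, and to its $r$th differences, which are $O(|\vartheta_{kl}|m^{-r})$. This gives
$$\sum_{0\le h\le M/2}c_k(h)^2\asymp\Theta_k^2,\qquad\sum_{0\le h\le M/2}h^{2r}c_k(h)^2\le C_rL^{2r}\Theta_k^2.\tag{A.8}$$
Since $L/M\to0$, the lags above $M/6$ contribute $o(\Theta_k^2)$ to the first sum. For each $h\le M/6$, we have $\psi_k(t)\psi_k(t+h)=1$ for at least $cM$ values of $t$. Thus $\|d\|\asymp\sigma^2\Theta$.

The $r$th time differences of $\psi_k(t)\psi_k(t+h)$ are $O(M^{-r})$ and vanish near the ends of the block. Parseval's identity for the even $2T$-periodic extension in $t$ gives $\sum j^{2r}\theta_{jh}^2\le C_rB^{2r}\sigma^4\Theta^2$. Take $r\ge\max(s_1,s_2)$, and use $j^{2s_1}\le B^{2s_1}\{1+(j/B)^{2r}\}$ and its analogue for $h$ and $L$. With (A.8), we obtain
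$$\|d\|\asymp\sigma^2\Theta,\qquad\sum(j^{2s_1}+h^{2s_2})\theta_{jh}^2\le C\sigma^4\Theta^2/\epsilon^2.\tag{A.9}$$
Below, $c_0$ is a small fixed number, and the constants $C,c$ do not depend on it.

**The bound $\min(\epsilon_1,\epsilon_2)$.** Suppose that $\epsilon=\min(\epsilon_1,\epsilon_2)\ge\epsilon_0$. Take
$$\sigma^2=c_0\min\{(L/T)^{a_1},M^{-a_2}\},\qquad Y_{kl}=m^{-1/2}W_{kl}G_{kl}.$$
Here $W_{kl}$ is $m\times m$, $G_{kl}$ is $m\times2$, and all entries are independent standard complex Gaussian variables. The choice of $\epsilon$ gives $\sigma^4/m\asymp c_0^2\epsilon^2$.

A real standard Gaussian matrix with at most $m$ rows and columns has norm above $3\sqrt m$ with probability at most $\mathrm e^{-m/2}$ (Davidson and Szarek, 2001, Theorem II.13). So, with probability tending to one, all $W_{kl}$ and $G_{kl}$ have norm at most $5\sqrt m$.

Condition either on $W=(W_{kl})$ or on $G=(G_{kl})$, at a value that satisfies these norm bounds. In both cases the $Y_{kl}$ are independent and circular Gaussian, with $\|\Sigma_{kl}\|\le25$. The operator $\Gamma-I$ has bandwidth at most $M$. By (A.7), the criterion (A.6) holds with $(\eta,q_1,q_2)=(C\sigma^2,L,M)$. Both conditional laws of $\mathbf x$ therefore satisfy Condition 2.1 when $c_0$ is small.

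Given $W$, the two columns of each $Y_{kl}$ are i.i.d., so $x_1$ and $x_2$ are independent copies. Any level $\alpha$ test $\varphi_T$ thus satisfies
$$\mathbf E\varphi_T=\mathbf E\,\mathbf E(\varphi_T\mid W)\le\alpha+o(1).$$

Given $G$, the rows of $Y_{kl}$ are i.i.d., and $m\vartheta_{kl}$ is the difference of the squared lengths of the columns of $G_{kl}$. The $2N$ variables $m\vartheta_{kl}^2$ are independent, with mean 2 and bounded variance, so $m\Theta^2\to2$ in probability. By (A.9), with probability tending to one the conditional law satisfies (2.6) and $\|d\|\ge cc_0\epsilon$, provided that $c_0$ is small.

Since also $\mathbf E\varphi_T=\mathbf E\,\mathbf E(\varphi_T\mid G)$, the infimum of the power over these alternatives is at most $\alpha+o(1)$.

**The bound $\epsilon_0$.** Here we use the random-sign argument of Ingster and Suslina (2003). Take $\epsilon=\epsilon_0$, $\sigma=1$ and $\delta=c_0\epsilon_0$. Let $\vartheta_{kl}=\pm\delta$ with independent fair signs. Given the signs, let $Y_{kl}$ have independent circular Gaussian entries, with variance $1+\vartheta_{kl}$ in the first column and $1$ in the second.

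By (A.7) and (A.8), the criterion (A.6) holds with $(\eta,q_1,q_2)=(C\delta,M,L)$. The restriction on $\eta$ is met because $a_i\le s_i$. By (A.9), every choice of signs gives an admissible alternative with independent components and $\|d\|\ge cc_0\epsilon_0$.

When $\delta=0$, the series $\mathbf x$ is standard white noise. The $\chi^2$ divergence of the mixture law of $(Y_{kl})$ from its law at $\delta=0$ is
$$\Big\{\tfrac12(1-\delta^2)^{-m}+\tfrac12(1+\delta^2)^{-m}\Big\}^{2N}-1\le\exp(CNm^2\delta^4)-1\le Cc_0^4,$$
because $m\delta^2\asymp c_0^2N^{-1/2}$. The data are a fixed function of $(Y_{kl})$ and $\mathbf e$, so the average power is at most $\alpha+Cc_0^2$. Since $c_0$ is arbitrarily small, this proves the assertion for $\epsilon_0$. The two bounds together prove part (b).

### A.3. Proof of Theorem 2.2

Under (2.5) we have $\mu=0$. Appendix A.5 shows that under (2.4), with equal limiting spectra,
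$$|\mu|^2\le C\sqrt L.\tag{A.10}$$
In both cases $|\mu|^2=o(\sqrt N)$. By (A.5), replacing $U_k$ by $\bar U_k$ changes $U$ and $V$ by $o_p(\sqrt N)$.

Let $\Pi_k$ be the projection onto the times of block $k$. Put $\Phi_{kl}^\circ=\Pi_k\Phi_{kl}\Pi_k$, and define $\bar U_k^\circ$ from these operators. The families $\{\Phi^\circ_{kl}\}$ and $\{\Phi_{kl}-\Phi^\circ_{kl}\}$ satisfy (A.1). By the first bound in (A.14) below,
$$\sum\|\Phi_{kl}-\Phi_{kl}^\circ\|_F^2\le C\rho\sum\|Q_{kl}(I-\Pi_k)\|_F^2\le CNM^{-2a_2}=o(N).\tag{A.11}$$
Replace one factor of each product at a time, and apply (A.2) both to the full sum and to each $k$. Since $\mathbf E\bar U_k^\circ=0$, (A.3) controls the means. We obtain
$$\mathbf E\Big\{\sum(\bar U_k-\bar U_k^\circ)\Big\}^2+\sum\mathbf E(\bar U_k-\bar U_k^\circ)^2\le C(NM^{-2a_2}+\rho N+b_T^2)=o(N).$$

The $\bar U_k^\circ$ are independent. Each is the inner product of two independent centred vectors of dimension $L$. Conditioning on one vector, and using (A.1) and the fourth-moment bound, gives $\mathbf E(\bar U_k^\circ)^4\le CL^2$.

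It remains to bound the variance from below. Let $\Lambda_k$ and $\Lambda_k^\circ$ be the covariance matrices of the $\langle\Phi_{kl}\rangle$ and of the $\langle\Phi_{kl}^\circ\rangle$, over $l\equiv k\pmod2$. By (A.1), their norms are bounded. For $\Phi=\sum_lu_l\Phi_{kl}$, with $2\times2$ blocks $\Phi(s,t)$, Condition 2.3 gives
$$\operatorname{Var}\langle\Phi\rangle=2\sum_{s\ne t}\|\Phi(s,t)\|_F^2+\sum_t\operatorname{Var}\{Z_t^\tau\Phi(t,t)Z_t\}\ge c\|\Phi\|_F^2\ge c\Big\|\sum_lu_lA_{kl}\Big\|_F^2\ge c|u|^2.$$
The last inequality is shown in the proof of (A.1). Hence the eigenvalues of $\Lambda_k$ are at least $c$.

By (A.11) and the Cauchy-Schwarz inequality, the trace norms of the $\Lambda_k-\Lambda_k^\circ$ sum to $o(N)$. Therefore
$$\sum_k\mathbf E(\bar U_k^\circ)^2=\sum_k\operatorname{tr}(\Lambda^\circ_{2k-1}\Lambda^\circ_{2k})\ge cN.$$
The fourth-moment Lyapunov ratio is thus $O(BL^2/N^2)=O(1/B)$. Lyapunov's theorem applies to $\sum\bar U_k^\circ$, and Chebyshev's inequality shows that $\sum(\bar U_k^\circ)^2$ divided by its mean tends to one in probability. This proves (a).

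For (b), (A.4) gives $\sum_k(\mu_k^\tau\mu_k')^2\le|\mu|^2\max_k|\mu_k|^2=o(\mathcal E^2)$. With (A.5), we get $V=o_p(\mathcal E)$ and $U\ge c\mathcal E-o_p(\mathcal E)$, as required.

### A.4. Proof of Theorem 3.1

(a) Put $w=x_1+\mathrm ix_2$, so that $\zeta_{kl}=w^\tau A_{kl}w$. Under the null, $\mathrm e^{\mathrm i\beta}w$ has the same law as $w$ for every real $\beta$. This rotation multiplies every $H_{M,L}$ by $\mathrm e^{4\mathrm i\beta}$ and leaves the selected pair unchanged. Hence the argument is uniform, conditionally on the statistic being nonzero. For $M\ge2$, the statistic $H_{M,L}$ is a nonzero polynomial in $w$, so it is almost surely nonzero when $\Gamma_0$ is nonsingular.

(b) Independence gives $\mathbf Eww^\tau=\Delta$. Hence $\mathbf E\zeta_{kl}=\mu_{kl}$, and the Gaussian fourth-moment formula with (A.1) gives
$$\sum|\mathbf E(\zeta_{kl}-\mu_{kl})^2|=2\sum|\operatorname{tr}(A_{kl}\Delta A_{kl}\Delta)|\le2\sum\|A_{kl}\Delta\|_F^2\le C\rho\mathcal E.$$
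The imaginary part of $\zeta_{kl}$ is obtained from $\xi_{kl}$ by letting $J$ exchange the two components, and (A.1) still holds for this $J$. Therefore $\sum\mu_{kl}(\zeta_{kl}-\mu_{kl})$ has variance at most $C|\mu|^2$. By (A.2), $\sum(\zeta_{kl}-\mu_{kl})^2$ has variance at most $CN$. It follows that
$$H_{M,L}=|\mu|^2+O_p(|\mu|+\sqrt N)+O(\rho\mathcal E).$$
For the pair (2.8), (A.4) gives $|\mu|^2\asymp\mathcal E$, while $\sqrt N=o(\mathcal E)$ and $\rho\to0$. Thus $H_{M,L}/|\mu|^2\to1$ in probability, which proves the first claim.

For the adaptive test, put $\lambda=\log\log T$. A Gaussian polynomial $P$ of degree $r$ satisfies $\|P\|_{L^p}\le(p-1)^{r/2}\|P\|_{L^2}$ for $p\ge2$ (Janson, 1997, Theorem 5.10). Take $p=3\lambda$, and use Markov's inequality and a union bound over the $O(\log^2T)$ pairs. With probability tending to one, every pair satisfies
$$\big|H_{M,L}-|\mu|^2\big|\le C(\lambda|\mu|+\lambda^2\sqrt N+\rho\mathcal E).$$

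Fix a dyadic pair satisfying (2.8) with $\epsilon=\epsilon_0$, and let $N_0$ be its value of $N$. Put $\Upsilon=\mathcal E/\sqrt{N_0}$, so that $\Upsilon/\lambda^2\to\infty$. At this pair $|H_{M,L}|\ge c\Upsilon\sqrt{N_0}$. Hence $|H_{M,L}|\ge c\Upsilon\sqrt N$ at the selected pair.

Since $N\le T$, every pair has $\rho\mathcal E\le C\Upsilon\sqrt N\sqrt{N_0/T}=o(\Upsilon\sqrt N)$. At the selected pair, the displayed error is therefore $o(|H_{M,L}|+|\mu|^2)$, and the argument tends to zero.

(c) Let the $T\times2$ data matrix be $X_0+WG$. Here $X_0$, $W$ and $G$ are independent real standard Gaussian matrices of sizes $T\times2$, $T\times2$ and $2\times2$. Given $W$, the columns are independent $N(0,I+WW^\tau)$ vectors, so the overall rejection probability is at most $\alpha$. Given $G$, the rows are i.i.d. $N(0,I+G^\tau G)$, and the two variances differ almost surely. Consistency and dominated convergence would force the overall rejection probability to one, which is a contradiction.

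### A.5. Some technical details

**Proof of (A.1).** Let $\hat u(h)$ be the Fourier coefficients of $g=\sum_lu_l\mathbb I_{\Omega_l}$. The matrix $\sum_lu_lA_{kl}$ has entries $\sqrt\rho\,\psi_k(s)\psi_k(t)\hat u(s-t)$. We have $\int|g(\omega+\beta)-g(\omega)|^2\,\mathrm d\omega\le C|\beta||u|^2$. Averaging over $|\beta|\le\pi/q$ and using Parseval's identity, we obtain
$$\sum_h\hat u(h)^2=\frac{|u|^2}{4L},\qquad\sum_{|h|\ge q}\hat u(h)^2\le\frac{C|u|^2}q.\tag{A.12}$$
Each diagonal of the matrix has at most $M$ nonzero entries, so $\|\sum_lu_lA_{kl}\|_F\le|u|$. If $\rho\to0$, keeping only the diagonals $|h|\le M/6$ also gives the lower bound $c|u|$ used in Appendix A.3.

Different blocks have disjoint supports, and $\|\Psi\|\le K$. This gives the first bound in (A.1) for both families. For the second, in the order of symmetric operators,
$$\sum A_{kl}^2\le\rho\sum D_kP_lD_k\le\rho I,\qquad\sum\Phi_{kl}^2\le\rho K^2\sum Q_{kl}^\tau Q_{kl}\le\rho K^4I.$$

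**Proof of (A.2).** Suppose first that only finitely many $Z_t$ occur. Every polynomial $P$ of degree at most four satisfies
$$\operatorname{Var}P(Z)\le C\sum_{r=1}^4\|\mathbf E\nabla^rP(Z)\|_F^2.\tag{A.13}$$
Adamczak and Wolff (2015) give stronger inequalities of this kind for sub-Gaussian variables.

To prove (A.13), define Appell polynomials $h_{t,\beta}$, for multi-indices $|\beta|\le4$, by the formal expansion $\mathrm e^{v^\tau z}/\mathbf E\mathrm e^{v^\tau Z_t}=\sum_\beta h_{t,\beta}(z)v^\beta/\beta!$. Comparing coefficients gives
$$P(Z)=\sum_{\beta=(\beta_t)}\frac{\mathbf E\,\partial^\beta P(Z)}{\beta!}\prod_th_{t,\beta_t}(Z_t).$$
For $\beta_t\ne0$, the factor $h_{t,\beta_t}(Z_t)$ has mean zero and bounded variance. Terms with different supports $\{t:\beta_t\ne0\}$ are therefore orthogonal. Only boundedly many terms share a support, and (A.13) follows. In particular, $\mathbf E\langle\Phi\rangle^2\le C\|\Phi\|_F^2$.

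Now take $P=\sum_j\langle\Phi_j\rangle\langle\Phi_j'\rangle$, and put $\Sigma_0=\sum_j\|\Phi_j\|_F^2$. We bound the four terms of (A.13).

- The fourth derivative is a multiple of the symmetrization of $\sum\Phi_j\otimes\Phi_j'$. By the first bound in (A.1) for $\{\Phi_j'\}$, its squared norm is at most $C\Sigma_0$.
- The third derivative is a linear form in $Z$, so its mean is zero.
- The mean of the second derivative is $4\sum(\Phi_j\Phi_j'+\Phi_j'\Phi_j)$. We have $\|\sum\Phi_j\Phi_j'\|_F^2\le\Sigma_0\|\sum\Phi_j'^2\|\le C\rho\Sigma_0$.
- The mean of the gradient is $2\sum(\Phi_jv_j'+\Phi_j'v_j)$, where $v_j=\mathbf EZ\langle\Phi_j\rangle$ and $v_j'=\mathbf EZ\langle\Phi_j'\rangle$. Bessel's inequality gives $|v_j|\le C\|\Phi_j\|_F$ and $|v_j'|\le C$. By the second bound in (A.1), the squared norm is at most $C\rho(n+\Sigma_0)$.

This proves (A.2). The case $n=\rho=1$ gives $\mathbf E\langle\Phi\rangle^4\le C\|\Phi\|_F^4$.

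In general, compress the operators to a finite interval of times, which preserves (A.1). As the interval grows, the quadratic forms converge in $L^4$ by the last bound, so both inequalities pass to the limit.

**Proof of (A.3).** We may set the rows of $\Psi$ outside $[1,T]$ to zero, so that $\|\Psi\|_F^2\le2K^2T$. Recall that $\Pi_k$ projects onto the times of block $k$. Let $\tilde P_l$ project onto the frequencies $l-1<2L|\omega|/\pi<l$. We claim that
$$\sum_{k,l}\|Q_{kl}(I-\Pi_k)\|_F^2\le CTM^{-2a_2},\qquad\sum_{k,l}\|Q_{kl}(I-\tilde P_l)\|_F^2\le CT(L/T)^{2a_1}.\tag{A.14}$$
The first bound follows from (2.3), because $D_k\Psi(I-\Pi_k)$ contains only lags of size at least $M/4$.

For the second, (2.2) and $a_1\le1/2$ give $\|S^{-q}\Psi S^q-\Psi\|_F^2\le CT(|q|/T)^{2a_1}$ for all $q\ne0$. This includes the boundary rows, which contribute at most $C\min(|q|,T)$. Let $\kappa_q$ be the probability weights on $\mathbb Z$ proportional to $\{\sin(\pi q/(64L))/q\}^4$, defined by continuity at zero. Then $\sum\kappa_q|q|\le CL$, and their Fourier series $\hat\kappa$ vanishes outside $|\omega|\le\pi/(16L)$. Put $\Psi_0=\sum_q\kappa_qS^{-q}\Psi S^q$. By Jensen's inequality,
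$$\|\Psi-\Psi_0\|_F^2\le CT(L/T)^{2a_1}.$$

Let $P_l^+$ project onto $l-7/8<2L|\omega|/\pi<l-1/8$. In the frequency domain, the kernel of $\Psi_0$ is that of $\Psi$ multiplied by $\hat\kappa(\omega-\omega')$. Hence $P_l^+\Psi_0(I-\tilde P_l)=0$, and
$$Q_{kl}(I-\tilde P_l)=P_lD_k(\Psi-\Psi_0)(I-\tilde P_l)+P_lD_k(I-P_l^+)\Psi_0(I-\tilde P_l).$$
The squared norms of the first terms sum to at most $\|\Psi-\Psi_0\|_F^2$.

The Fourier series of $\psi_k$ is bounded by $C_rM(M|\omega|)^{-r-1}$. Integrating over $|\omega|\ge\pi/(16L)$ gives $\|P_lD_k(I-P_l^+)\|\le C_r\rho^r$. So the second terms contribute at most $C_rNT\rho^{2r}$, which is $o(1)$ for large $r$. This proves (A.14).

Consider one product in $\bar U_k$, with operators $Q$ and $Q'$. Let $e_t$ embed $\mathbb R^2$ at time $t$. Expanding the covariance into its Gaussian and fourth-cumulant parts gives
$$|\mathbf E\langle\Phi\rangle\langle\Phi'\rangle|\le2\rho\|QQ'^\tau\|_F^2+C\iota\rho\sum_t\|Qe_t\|_F^2\|Q'e_t\|_F^2.\tag{A.15}$$
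Let $\Pi,\Pi'$ be either the block projections or the band projections $\tilde P_l$ of the two tiles. In both cases $\Pi\Pi'=0$, so
$$\|QQ'^\tau\|_F\le K\|Q(I-\Pi)\|_F+K\|Q'(I-\Pi')\|_F.$$

With block projections, each $t$ lies outside at least one of the two blocks. The sum over $t$ in (A.15) is then at most $C\{\|Q(I-\Pi)\|_F^2+\|Q'(I-\Pi')\|_F^2\}$. Summing over all products and using (A.14) gives the bound $CNM^{-2a_2}$.

With band projections, $\|\Pi e_t\|_F^2=1/L$. The sum over $t$ is then at most $CL^{-1}\|Q'\|_F^2+C\|Q(I-\Pi)\|_F^2$. Since $\sum\|Q_{kl}\|_F^2\le CT$, summing gives the bound $C\{N(L/T)^{2a_1}+\iota B\}$. This proves (A.3).

**Proof of (A.4).** Let $\|\cdot\|_2$ be the norm of $L^2((0,\pi),\mathrm d\omega/\pi)$. Let $d^\circ$ retain the coefficients of $d$ with $j\le\gamma B$ and $h\le\gamma L$. Since $\|d\|/\epsilon\to\infty$, we can let $\gamma\to0$ so slowly that $\gamma B\ge1$ and
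$$\|d-d^\circ\|^2\le R^2\{(\gamma B)^{-2s_1}+(\gamma L)^{-2s_2}\}=o(\|d\|^2).$$
By the Cauchy-Schwarz inequality, $\|d^\circ(t,\cdot)\|_2^2\le C\gamma B\|d\|^2$. So any $2M$ consecutive times contribute $o(\mathcal E)$ to $\mathcal E=\sum_t\|d(t,\cdot)\|_2^2$.

By duality, (A.1) bounds $\sum_l\{\operatorname{tr}(A_{kl}X)\}^2$ by $C\|\Pi_kX\Pi_k\|_F^2$ for any matrix $X$. Taking $X=\Delta$ gives the last two assertions of (A.4).

Let $g_k$ be the average of $d^\circ(t,\cdot)$ over blocks $2k-1$ and $2k$. We have $\sum_{t<T}\|d^\circ(t+1,\cdot)-d^\circ(t,\cdot)\|_2^2\le(\pi\gamma B/T)^2\mathcal E$. The discrete Poincaré inequality therefore gives
$$\sum_k\ \sum_{t\text{ in blocks }2k-1,\,2k}\|d(t,\cdot)-g_k\|_2^2=o(\mathcal E).$$
Fewer than $2M$ times lie outside all blocks, so $2M\sum\|g_k\|_2^2=(1+o(1))\mathcal E$.

We now make three replacements, each of which changes $\mu$ by $o(\sqrt{\mathcal E})$ in Euclidean norm.

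1. On blocks $2k-1$ and $2k$, replace $\Delta$ by the Toeplitz matrix with spectrum $g_k$. The duality bound controls the error. The mean of $I_{11}-I_{22}$ becomes $g_k$ with its $h$th coefficient multiplied by $w_h=M^{-1}\sum_t\psi(t/M)\psi((t+h)/M)$.

2. Replace $w_h$ by $w_0$, which is at least $c$. Here $|w_h-w_0|\le Ch/M\le C\gamma$, and we use $\sum_lML(\int_{\Omega_l}g)^2\le CM\|g\|_2^2$ for even functions $g$.

3. Replace $g_k$ by its means over the intervals $((l-1)\pi/L,l\pi/L)$. Since $g_k$ has degree at most $\gamma L$, the $L^2$ error is at most $C\|g_k'\|_2/L\le C\gamma\|g_k\|_2$.

After these replacements, $\mu_k$ and $\mu_k'$ coincide, and their squared length is at least $cM\|g_k\|_2^2$. This proves the first assertion of (A.4).

**Proof of (A.10).** For $t+h\le T$, we have $\operatorname{Cov}(\mathbf x_t,\mathbf x_{t+h})=\sum_n\Psi_{t,n}\Psi_{t+h,n+h}^\tau$. When the limiting spectra are equal, the two diagonal entries of $\sum_n\Psi_n(t/T)\Psi_{n+h}(t/T)^\tau$ agree. By (2.4), it follows that $|\Delta(t,h)|\le r_h+r_h'$, where $\sum_hr_h'\le C/T$ and
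$$r_h=C\sum_n\sup_u\|\Psi_n(u)\|\ \sup_u\|\Psi_{n+h}(u+h/T)-\Psi_{n+h}(u)\|.$$
The two summability assumptions in (2.4) give $r_h\le Ch^{-1/2}$ and $r_h\le\beta_hh/T$, where $\sum\beta_h<\infty$. Hence $r_h^2\le C\beta_h\sqrt h/T$, and the part of $\Delta$ with lags below $q$ has squared Frobenius norm at most $C\sqrt q$.

By (A.12), the part of $\sum u_{kl}A_{kl}$ with lags at least $q$ has squared Frobenius norm at most $CL|u|^2/q$. Splitting the lags at $L,2L,4L,\dots$, we obtain
$$|\mu|=\sup_{|u|=1}\operatorname{tr}\Big(\Delta\sum u_{kl}A_{kl}\Big)\le C\sum_{i\ge0}2^{-i/2}(2^iL)^{1/4}\le CL^{1/4}.$$
This proves (A.10).

## References

Adamczak, R. and Wolff, P. (2015) Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 531–586.

Butucea, C. and Zgheib, R. (2016) Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. *J. Multivariate Anal.* 146, 164–176.

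Dahlhaus, R. (1997) Fitting time series models to nonstationary processes. *Ann. Statist.* 25, 1–37.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. Amsterdam: North-Holland.

Dawid, A. P. (1981) Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* 68, 265–274.

Dette, H., Kinsvater, T. and Vetter, M. (2011) Testing non-parametric hypotheses for stationary processes by estimating minimal distances. *J. Time Ser. Anal.* 32, 447–461.

Eichler, M. (2008) Testing nonparametric and semiparametric hypotheses in vector stationary processes. *J. Multivariate Anal.* 99, 968–1009.

Ermakov, M. S. (1994) A minimax test for hypotheses on a spectral density. *J. Math. Sci.* 68, 475–483.

Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

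Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Jentsch, C. and Pauly, M. (2015) Testing equality of spectral densities using randomization techniques. *Bernoulli* 21, 697–739.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024) Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Levin, M. J. (1964) Instantaneous spectra and ambiguity functions. *IEEE Trans. Inform. Theory* 10, 95–97.

Nadin, I., Krivobokova, T. and Enikeeva, F. (2026) Nonparametric two sample test of spectral densities. arXiv:2602.10774.

Neumann, M. H. and von Sachs, R. (1997) Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* 25, 38–76.

Pitman, E. J. G. (1939) A note on normal correlation. *Biometrika* 31, 9–12.

Subba Rao, S. (2018) Orthogonal samples for estimators in time series. *J. Time Ser. Anal.* 39, 313–337.

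van Delft, A. and Dette, H. (2018) A similarity measure for second order properties of non-stationary functional time series with applications to clustering and testing. arXiv:1810.08292.

Zhang, S. and Tu, X. M. (2017) Tests for comparing time-invariant and time-varying spectra based on the Anderson-Darling statistic. arXiv:1705.04821.

Zhang, S. and Tu, X. M. (2018) Tests for comparing time-invariant and time-varying spectra based on the Pearson statistic. *J. Time Ser. Anal.* 39, 709–730.
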